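# The Exact Value of Moving First in Generative AI Pricing with Similar Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahmood (2024) showed that the first of two firms to price a generative AI model can earn nothing when the two models compare similarly on all tasks. We determine how far this zero can be raised when firms may decline to serve some tasks. In our game, $n$ firms move in sequence, and each commits to one price and an arbitrary set of tasks. We assume that the models are nearly identical, that each task is a small part of the market, and that the demand curves share one shape. For every fixed $n$, all pure approximate subgame perfect equilibria have the same limiting prices, market shares and revenues, which we compute. The first mover earns exactly $1/4$, $2/27$ and $(69-11\sqrt{33})/256$ of the monopoly revenue for $n=2,3,4$. For general $n$, its revenue is a ratio of consecutive coefficients of Petrovitch's extremal power series with real-rooted truncations. Consequently, each additional competitor divides the first mover's revenue by a factor that tends to the Hardy–Petrovitch–Hutchinson constant $3.2336\ldots$, while the first mover's share of the tasks tends to about $43.1\%$.

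## 1 Introduction

A generative AI model serves many tasks at one price per prompt, and users repeat a prompt until they are satisfied. They therefore compare models by the ratio of price to success probability. Mahmood (2024) built a sequential pricing game on this observation and found that moving first can be ruinous. With two tasks and exponential demand, if the ratio of the two models' success probabilities is similar on both tasks, the latecomer takes the whole market at every price that the first firm might set. That paper concludes that an early firm needs a marked performance advantage on some task.

A firm without such an advantage can still differentiate its product by withholding capabilities, for example by releasing only a coding assistant. The tasks that it leaves unserved give a competitor a reason to keep its price high. Against one competitor, this is the "judo" strategy of Gelman and Salop (1983). Against several, the problem is harder. Each competitor must protect itself from its own successors, and it may do so by taking any part of any earlier firm's business.

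In this work, we solve this game for any number of firms. We study the limit in which the models become identical and each task becomes small, under a common shape of demand. Our results hold in every pure approximate subgame perfect equilibrium and under any tie-breaking rule for users.

1. **A first release is either left alone or wiped out, and the boundary is an explicit polynomial.** At each price, there is a largest share of tasks that the first mover can defend. Below that share it keeps every task that it offers, and above that share its revenue vanishes (Theorem 1).

2. **The limiting prices, shares and revenues are unique.** Prices and revenues strictly increase along the order of entry. We compute them for all firms by proving matching upper and lower bounds (Theorem 2).

3. **The value of moving first decays at a classical constant.** The equilibrium is governed by polynomials that Petrovitch introduced over a century ago to study real-rooted power series. The first mover earns a fraction $(3.2336\ldots)^{-n+o(n)}$ of the monopoly revenue. Even the last mover earns only $(0.5690\ldots)^{n+o(n)}$ (Theorem 3).

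## 2 Related literature

**Pricing AI products.** We take the user choice rule and the revenue function from Mahmood (2024), whose game has two firms that serve all tasks. Wei et al. (2026) study platforms that choose which generative model to deploy. Besanson (2026) studies an inference provider that degrades the service of downstream rivals. In our game, a firm restricts its own product to influence later prices.

**Judo economics.** Gelman and Salop (1983) showed that an entrant can induce accommodation by committing to a low price and a small capacity. Our case $n=2$, including the value $1/4$, is their argument in different notation, and we claim no novelty for it. The closest work with more firms is Cracau and Franz (2013), who study one dominant incumbent and several capacity-limited entrants. They obtain exact equilibria for two and three entrants, and numerical results for more. Our firms choose which customers to serve, so the games differ. We know of no earlier solution of our game for $n\ge3$.

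**Captive customers and sequential moves.** Armstrong and Vickers (2022) analyze simultaneous pricing when each customer considers only some of the firms. Hajiaghayi and Shin (2026) show that a network version of this problem is PPAD-complete. Hinnosaar (2018) solves sequential contests by a different polynomial recursion and finds that earlier movers earn more. In our game they earn less.

**Real-rooted power series.** Hardy, Petrovitch and Hutchinson studied how quickly the coefficients of a power series must decay if all of its truncations have only real roots. The constant $3.2336\ldots$ appears in Katkova et al. (2003), and Kostov and Shapiro (2013) determined the sharp bounds and their limit. Every fact that we use about this constant comes from those works. Our contribution is to show that the extremal polynomials solve a pricing game.

## 3 Main model

### 3.1 Problem setup

**Tasks.** There are $T$ tasks. Task $t$ has demand $D_t(p)$ at a price of $p$ per prompt.

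**Assumption 1.** We have $D_t(p)=a_tD(p)$, where $a_t>0$ and $D$ is nonnegative, continuous and non-increasing. The function $pD(p)$ is strictly increasing up to a global maximizer $\bar p>0$.

This includes the exponential demand $a_te^{-bp}$ of Mahmood (2024). We fix $D$ and choose units so that $\bar p=1$ and $\sum_ta_t=1$. The *weight* of a set of tasks is $a(S):=\sum_{t\in S}a_t$. Let $r(p):=pD(p)/D(1)$. The *level* of a price is
$$\bar r(p):=r(\min\{p,1\})\in[0,1].$$
Thus the monopoly price has level $1$.

**Firms.** There are $n\ge2$ firms, labeled by their number of successors. Firm $n-1$ moves first and firm $0$ moves last. Firm $j$ has success probability $V_{j,t}\in(0,1)$ on task $t$. After observing all earlier moves, it commits to a *release* $(p_j,S_j)$, consisting of a price $p_j\ge0$ and any set $S_j\subseteq[T]$ of tasks to offer.

**Users.** Each offered task goes to a firm that minimizes $p_j/V_{j,t}$ among those offering it. Ties are resolved by an arbitrary fixed rule. If firm $j$ wins tasks of total weight $w_j$, then its revenue as a fraction of the monopoly revenue is
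$$R_j:=r(p_j)\,w_j.$$
We call $w_j$ the firm's *share*. Taking $n=2$, requiring $S_1=S_0=[T]$ and breaking ties for the later firm recovers the game of Mahmood (2024).

### 3.2 Similar models and equilibrium

**Assumption 2.** The market is *$\delta$-similar*, meaning that $a_t\le\delta$ and $V_{i,t}\le(1+\delta)V_{j,t}$ for all tasks $t$ and firms $i,j$.

Tasks may still differ greatly in difficulty. This regime isolates the first mover's problem. If two firms have identical models and must offer every task, the latecomer can earn nothing by pricing higher, so it undercuts and takes the entire market.

A *$\delta$-equilibrium* is a profile of pure strategies in which, after every history, the mover can gain at most $\delta$ by changing its release. This includes every pure subgame perfect equilibrium. For each $\delta>0$, a $\delta$-equilibrium exists by backward induction: at each history, choose a release within $\delta$ of the supremum. Our results also hold on fine finite price grids, where exact equilibria exist (Appendix B).

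## 4 Pricing when tasks can be withheld

### 4.1 The share that a first mover can defend

Set $m_0(y):=1$ and $\pi_{-1}:=1$. For $j\ge0$, define
$$
v_j:=\max_{0\le y\le\pi_{j-1}}y\,m_j(y),\qquad
\pi_j:=\operatorname*{argmax}_{0\le y\le\pi_{j-1}}y\,m_j(y),\qquad
m_{j+1}(y):=1-\frac{y\,m_j(y)}{v_j}.
\tag{1}
$$
Lemma 1 in the appendix shows that the maximizer is unique. We have $v_0=\pi_0=1$ and
$$m_1(y)=1-y,\qquad m_2(y)=(1-2y)^2,\qquad m_3(y)=1-\tfrac{27}{2}\,y(1-2y)^2.$$
Define $\mu_j(y):=m_j(\min\{y,\pi_{j-1}\})$ on $[0,1]$. For $j\ge1$, this function vanishes at all levels $y\ge\pi_{j-1}$.

**Theorem 1.** *Suppose Assumption 1 holds. For every $n\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. In every $\delta$-equilibrium of every $\delta$-similar market, after any first release $(p,S)$:*

*(i) if $a(S)\le\mu_{n-1}(\bar r(p))-\varepsilon$, the first mover wins every task in $S$;*

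*(ii) if $a(S)\ge\mu_{n-1}(\bar r(p))+\varepsilon$, the first mover's revenue is at most $\varepsilon$.*

To see where (1) comes from, suppose that a first mover with $j+1$ successors offers a share $w$ at level $y$. The next firm could confine itself to the unserved tasks and earn $(1-w)v_j$. It could instead undercut slightly, take the first mover's place and earn $y\,m_j(y)$. It prefers the former when $w<m_{j+1}(y)$.

This comparison is not a proof, because it considers only two responses. A successor could undercut on part of $S$, or enter unserved tasks at a low price, and thereby change the incentives of all later firms. The main work in Appendix A is to show that these options do not move the boundary in either direction.

### 4.2 The equilibrium

Let $\sigma_j:=v_j/\pi_j$, and let $\beta_j:=\prod_{i=j+1}^{n-1}(1-\sigma_i)$, so that $\beta_{n-1}=1$.

**Theorem 2.** *Suppose Assumption 1 holds. For every $n\ge2$ and $\varepsilon>0$ there is $\delta>0$ such that, on the path of every $\delta$-equilibrium of every $\delta$-similar market, each firm $j$ satisfies*
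$$|\bar r(p_j)-\pi_j|\le\varepsilon,\qquad |w_j-\beta_j\sigma_j|\le\varepsilon,\qquad |R_j-\beta_jv_j|\le\varepsilon .$$
*In particular, the first mover's revenue tends to $v_{n-1}$ as $\delta\to0$.*

Theorem 2 gives the exact gain from withholding: the first mover's limiting revenue rises from zero to $v_{n-1}$, and no equilibrium gives it more. A firm's price level depends only on its number of successors. It takes a fraction $\sigma_j$ of the tasks that remain unserved and leaves its predecessors alone. None of these constants depends on the demand curve.

For example, three firms choose the levels $1/6$, $1/2$ and $1$. Their shares are $4/9$, $5/18$ and $5/18$, and their revenues are $2/27$, $5/36$ and $5/18$.

## 5 Structural analysis with many firms

We now study the limiting outcome of Theorem 2 as $n$ grows. *Petrovitch's series* $\sum_jA_jx^j$ has $A_0=A_1=1$, and each later $A_j$ is the largest number for which $A_0+A_1x+\dots+A_jx^j$ has only real roots. It begins
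$$1+x+\frac{x^2}{4}+\frac{x^3}{54}+\frac{69-11\sqrt{33}}{13824}\,x^4+\cdots .$$
Let $\tilde q=0.309249\ldots$ be the largest $q\in(0,1)$ for which the partial theta function $\sum_{i\ge0}q^{i(i-1)/2}(-s)^i$ has only real zeros. Write $\Theta(s)$ for this function at $q=\tilde q$, and $s^*=2.32037\ldots$ for its double zero.

**Theorem 3.** *The quantities in (1) have the following properties.*

*(i) $v_j=A_{j+1}/A_j$. The ratios $v_{j-1}/v_j$ decrease strictly from $4$ to $1/\tilde q=3.2336\ldots$.*

*(ii) $m_j(v_{j-1}s)\to\Theta(s)$ locally uniformly, and $\sigma_j\to1/s^*=0.4309\ldots$.*

*(iii) The revenues $\beta_jv_j$ strictly increase along the order of entry. The last mover's revenue and the total revenue are both $(1-1/s^*)^{n+o(n)}$.*

| Firms $n$ | Level $\pi_{n-1}$ | Share $\sigma_{n-1}$ | Revenue $v_{n-1}$ | $v_{n-2}/v_{n-1}$ |
|---|---|---|---|---|
| 2 | $1/2$ | $1/2$ | $1/4$ | $4$ |
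| 3 | $1/6$ | $4/9$ | $2/27$ | $27/8$ |
| 4 | $(7-\sqrt{33})/24$ | $\approx0.434$ | $(69-11\sqrt{33})/256$ | $\approx3.264$ |
| $\to\infty$ | $\to0$ | $\approx0.431$ | $\to0$ | $\approx3.234$ |

*Table 1: The first mover's limiting outcome.*

Competition barely changes how much of the market the first mover serves. Almost all of its effect falls on the price, and with five firms the first mover already earns less than $1\%$ of the monopoly revenue. After rescaling the price level, the boundary in Theorem 1 converges to the graph of the partial theta function up to its double zero.

Theorem 3 also limits the latecomer's advantage. Mahmood (2024) observed that the later of two firms can always secure some revenue. Here the last firm does earn the most, but its revenue is exponentially small in the number of firms.

## 6 Conclusion

We determined how much a first mover with no performance advantage can recover by withholding tasks. For every number of firms the answer is positive and explicit, and it is a ratio of coefficients of Petrovitch's series. Withholding recovers a quarter of the monopoly revenue against one rival, but its value falls by a factor of more than three with each further rival.

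**Limitations.** We first let $\delta\to0$ for fixed $n$, and we give no rate for this limit. A firm either offers a task or withholds it, so partial degradation of performance is not covered. Neither are randomized strategies or demand curves of different shapes. Releases cannot be revised, and development and serving costs are omitted.

**Societal impact.** In equilibrium, essentially every task is served, but users of equally capable models pay very different prices. The last firm charges the monopoly price however many firms precede it. Providers can therefore come to divide a market without any agreement between them.

## Appendix A: Proofs

### A.1 Properties of the recursion

Let $Q_j(y):=A_j^{-1}\sum_{i=0}^jA_{j-i}(-y)^i$. We use three results of Kostov and Shapiro (2013). They appear as Lemma 8 and Theorems 3 and 4 in the arXiv version, where the variable has the opposite sign and our $s^*$ equals $-\tilde q\tilde u$ with $\tilde u=-7.50325\ldots$.

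- **(K1)** All roots of $Q_j$ are real and positive. For $j\ge2$, the smallest root $\zeta_j$ is double.
- **(K2)** The ratios $A_j^2/(A_{j-1}A_{j+1})$, $j\ge1$, decrease strictly from $4$ to $1/\tilde q$.
- **(K3)** $Q_j(\zeta_jx)\to\Theta(s^*x)$ as $j\to\infty$.

For $y\in[0,1]$, put
$$f_j(y):=y\,m_j(y),\qquad g_j(y):=f_j(\min\{y,\pi_j\}),\qquad h_j(y):=\frac{g_j(y)}{v_j}=1-\mu_{j+1}(y).$$
Set $h_{-1}:=0$ and $v_{-1}:=1$. Let $\rho_j:=h_{j-1}(\pi_j)=1-\sigma_j$, which is less than $1$.

**Lemma 1.**

*(a) We have $m_j=Q_j$ and $v_j=A_{j+1}/A_j$. For $j\ge1$, the smallest root of $m_j$ is $\pi_{j-1}$. The maximizer in (1) is unique, and $f_j$ is strictly increasing on $[0,\pi_j]$.*

*(b) On $[0,1]$ we have $y(1-h_{j-1}(y))\le g_j(y)\le v_j$. The first inequality is an equality for $y\le\pi_j$. The left side equals $v_j$ only at $y=\pi_j$.*

*(c) For $j\ge1$, the ratio $g_j/g_{j-1}$ is strictly decreasing on $(0,\pi_j]$ and tends to $1$ at $0$. Consequently, $h_{j-1}\le\rho_jh_j$ on $[0,\pi_j]$, and $g_j\le g_{j-1}$ on $[0,1]$.*

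*(d) $\pi_j\le v_{j-1}$ for all $j\ge0$.*

*Proof.* (a) The claims for $j=0$ are immediate, and $m_1=Q_1=1-y$ has the root $\pi_0=1$. Suppose that $j\ge1$ and that $m_j=Q_j$ has smallest root $\pi_{j-1}$. By (K1), $m_j(y)=\prod_\xi(1-y/\xi)$, where $\xi$ runs over its roots with multiplicity. So $f_j$ is positive and strictly log-concave on $(0,\pi_{j-1})$, and it vanishes at both ends. It has exactly one critical point there, which is its maximizer $\pi_j$.

By definition, $Q_{j+1}=1-(A_j/A_{j+1})f_j$. By (K1) and the product formula for $Q_{j+1}$, the derivative $Q_{j+1}'$ is negative on $[0,\zeta_{j+1})$ and zero at $\zeta_{j+1}$. Hence $\zeta_{j+1}$ is the first positive critical point of $f_j$, that is, $\zeta_{j+1}=\pi_j$. The equation $Q_{j+1}(\pi_j)=0$ now gives $v_j=A_{j+1}/A_j$, and so $m_{j+1}=Q_{j+1}$.

(b) The function $y(1-h_{j-1}(y))$ equals $f_j(y)$ for $y\le\pi_{j-1}$ and vanishes for larger $y$. The claims follow from (a).

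(c) For $j\ge1$ and $0<y\le\pi_j$,
$$-\frac{m_j'(y)}{m_j(y)}=\sum_\xi\frac1{\xi-y}>\sum_\xi\frac1\xi=-m_j'(0)=\frac1{v_{j-1}}.\tag{2}$$
For $j\ge2$, the function $-m_{j-1}'/m_{j-1}$ is increasing on $[0,\pi_{j-1}]$. At the right endpoint it equals $1/\pi_{j-1}$, because $f_{j-1}'(\pi_{j-1})=0$. Since $v_{j-1}\le\pi_{j-1}$, it is at most $1/v_{j-1}$ throughout. For $j=1$ it is zero.

Comparing with (2) shows that $g_j/g_{j-1}=m_j/m_{j-1}$ decreases strictly from $1$ on $(0,\pi_j]$. Thus $h_{j-1}/h_j$ increases on this interval to its value $\rho_j$ at $\pi_j$. Beyond $\pi_j$, the function $g_j$ is constant and $g_{j-1}$ is non-decreasing, so $g_j\le g_{j-1}$ everywhere.

(d) For $j\ge1$, the left side of (2) equals $1/\pi_j$ at $y=\pi_j$. For $j=0$, both sides of the claim equal $1$. ∎

### A.2 Passing to the limit

Fix $n$ and a sequence of $\delta_\nu$-similar markets with $\delta_\nu$-equilibria, where $\delta_\nu\to0$. We take all limits along a fixed non-principal ultrafilter, so that every bounded sequence converges. Statements about individual tasks are understood to hold for all $\nu$ in some member of the ultrafilter.

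From now on, a set of tasks, a release or a history means a sequence of such objects, one for each market. Weights, levels and revenues mean the corresponding limits. Histories may contain arbitrary releases. After a specified history or release, all remaining firms follow their equilibrium strategies. For a history $H$ at which firm $j$ moves, let $u_j(H)$ be the revenue of its equilibrium release.

We use four elementary facts.

- **(F1)** No release at $H$ earns more than $u_j(H)$, since $\delta_\nu\to0$.
- **(F2)** A firm with level $y$ and share $w$ earns at most $yw$, with equality if $y<1$.
- **(F3)** If two firms have levels $y<y'$, the firm at level $y'$ wins no task that the other offers. Indeed, their prices have distinct limits in $[0,\infty]$, while all ratios $V_{i,t}/V_{j,t}$ tend to $1$ uniformly.
- **(F4)** Every level in $[0,1]$ is available. A set of weight $\alpha$ has subsets of every weight in $[0,\alpha]$, since $a_t\le\delta_\nu$.

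We assume nothing about how tasks are divided between firms with equal levels.

The *cap* of a task in $H$ is the minimum of $1$ and the levels of the releases in $H$ that offer it. A task is *open* if its cap is $1$. Define:

- $x(s)$, the weight of the tasks with cap at least $s$;
- $\alpha:=x(1)$, the weight of the open tasks;
- $\ell$, the least $s\in[0,1)$ such that $x=\alpha$ on $(s,1]$.

The function $x$ is a non-increasing, left-continuous step function on $[0,1]$. Caps only fall as play proceeds, and a release at level $y$ leaves $x(s)$ unchanged for $s\le y$. Fact (F3) also gives the following.

- **(F5)** The tasks finally won by a firm at level $y$ have cap at least $y$ in every history along the play. After that firm has moved, their cap is exactly $y$.

Call $H$ *$j$-safe* if $x(s)h_j(s)\le\alpha$ for all $s\in[0,1]$.

When we follow a play, $H_i$ denotes the history at which firm $i$ moves. Its associated quantities are $x_i,\alpha_i,\ell_i$. Firm $i$'s level, share and revenue are $y_i,w_i,R_i$.

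### A.3 The main induction

We prove a lower bound, an upper bound and a statement about continuation play together.

**Proposition 1.** *For every $0\le j\le n-1$ and every history $H$ at which firm $j$ moves, the following hold.*

**(L$_j$)** *If $y\in[0,1]$ and $x(s)h_{j-1}(s)\le\alpha$ for all $s\le y$, then $u_j(H)\ge x(y)g_j(y)$.*

**(U$_j$)** *Any release whose level $y$ satisfies $\ell\le\max\{y,v_{j-1}\}$ earns at most $y\,x(y)(1-h_{j-1}(y))$.*

**(C$_j$)** *If $j\ge1$ and a release at level $y\ge\ell$ earns positive revenue, then $y_{j-1}>y$, $\alpha_{j-1}>0$, and $H_{j-1}$ is $(j-1)$-safe.*

We first derive two consequences that are needed inside the induction.

**Lemma 2.** *Suppose (L$_j$) holds. If firm $j$ moves at a history $H$ with $\alpha>0$, then $u_j(H)\ge\alpha v_j$. The inequality is strict if $H$ is not $j$-safe.*

*Proof.* Let $F(s):=x(s)h_j(s)$. This function is left-continuous and upper semicontinuous. It satisfies $F(0)=0$ and $F(\pi_j)\ge\alpha$, and it is non-increasing on $[\pi_j,1]$.

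If $H$ is $j$-safe, put $\gamma:=\alpha$. Otherwise $F(s_0)>\alpha$ for some $s_0\le\pi_j$. Since $\rho_j<1$, we can then choose $\gamma\in(\alpha,F(s_0)]$ with $\rho_j\gamma\le\alpha$.

Let $y\in(0,\pi_j]$ be the least point with $F(y)\ge\gamma$. Left-continuity gives $F(y)=\gamma$. By Lemma 1(c), or trivially if $j=0$, every $s\le y$ satisfies
$$x(s)h_{j-1}(s)\le\rho_jF(s)\le\rho_j\gamma\le\alpha .$$
Hence (L$_j$) gives $u_j(H)\ge x(y)g_j(y)=\gamma v_j$. ∎

**Lemma 3.** *Suppose Proposition 1 holds for all indices up to $i$. Let firm $i$ move at a history $H$. Suppose that $\ell\le y\le\pi_i$ and that $x(s)h_i(s)<\alpha$ for all $s\le y$. Then $y<y_i<y_{i-1}<\dots<y_0$.*

*Proof.* Taking $s=0$ shows that $\alpha>0$, so $R_i\ge\alpha v_i>0$ by Lemma 2. By Lemma 1(d), $\ell\le v_{i-1}$, so (U$_i$) applies to every release. By Lemma 1(b), a release at level $s\le y$ therefore earns at most $x(s)g_i(s)<\alpha v_i$. Thus $y_i>y\ge\ell$.

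Now suppose that a firm $d$ with $1\le d\le i$ has $y_d\ge\ell_d$ and $R_d>0$. By (C$_d$), we have $y_{d-1}>y_d$ and $\alpha_{d-1}>0$. Then $\ell_{d-1}\le y_d<y_{d-1}$, and $R_{d-1}>0$ by Lemma 2. Repeating this argument from $d=i$ down to $d=1$ proves the claim. ∎

*Proof of Proposition 1.* We use induction on $j$.

**The case $j=0$.** Suppose $y>0$. If the last firm offers all tasks at a level $s<y$, it wins every task with cap at least $y$ and earns at least $s\,x(y)$. Letting $s\uparrow y$ proves (L$_0$), whose hypothesis always holds. Statement (U$_0$) follows from (F2) and (F5), and (C$_0$) is empty.

Now let $j\ge1$, and assume the proposition for all smaller indices.

**Proof of (L$_j$).** We may assume that $x(y)g_j(y)>0$. By upper semicontinuity, some $y^*$ maximizes $x(s)g_j(s)$ on $[0,\min\{y,\pi_j\}]$. Since $g_j$ is constant beyond $\pi_j$, we have $x(y^*)g_j(y^*)\ge x(y)g_j(y)>0$. Put
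$$z:=x(y^*)h_{j-1}(y^*).$$
Then $z>0$, and $z\le\alpha$ by hypothesis. Lemma 1(c) says that $h_{j-1}/h_j$ is strictly increasing on $(0,\pi_j]$. So for $0<s<y^*$,
$$x(s)h_{j-1}(s)\le x(y^*)h_j(y^*)\frac{h_{j-1}(s)}{h_j(s)}<z.\tag{3}$$
The inequality $x(s)h_{j-1}(s)<z$ also holds at $s=0$.

Fix $y'\in(0,y^*)$ and a set $Z$ of open tasks of weight $z$. Let firm $j$ offer every task outside $Z$ at level $y'$. Then $\alpha_{j-1}=z$, $\ell_{j-1}\le y'\le\pi_{j-1}$, and $x_{j-1}=x$ on $[0,y']$. By (3) and Lemma 3, all later firms choose levels above $y'$.

Firm $j$ therefore wins every task outside $Z$ whose cap in $H$ was at least $y^*$. By (F1) and (F2),
$$u_j(H)\ge y'\bigl(x(y^*)-z\bigr)=y'\,x(y^*)\bigl(1-h_{j-1}(y^*)\bigr).$$
Letting $y'\uparrow y^*$ and using Lemma 1(b) gives $u_j(H)\ge x(y^*)g_j(y^*)\ge x(y)g_j(y)$.

**Proof of (U$_j$) and (C$_j$).** Consider a release at level $y$ with $\ell\le\max\{y,v_{j-1}\}$, and let $w$ be firm $j$'s final share. Both statements are trivial if its revenue is zero, so assume that $y>0$ and $w>0$. By (F5),
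$$w\le x_i(y)\le x(y)\qquad\text{for all }i<j.$$

*Step 1: the last firm's level exceeds $y$.* By (L$_0$),
$$R_0\ge x_0(y)g_0(y)\ge yw>0,\tag{4}$$
so $y_0>0$ and $w_0>0$. If $y_0\le y$, then firm $j$'s tasks count toward $x_0(y_0)$ but are not won by firm $0$. This gives $R_0\le y_0(x_0(y_0)-w)<y_0x_0(y_0)$, which contradicts (L$_0$). Hence $y_0>y$. In particular,
$$\lambda:=\max\{y,\ell\}<1.$$

*Step 2: intermediate firms.* Call a firm $i<j$ *intermediate* if
$$y<y_i\le\lambda\qquad\text{and}\qquad R_i\ge x_i(y)g_i(y).$$
Suppose that such a firm exists. Then $\lambda=\ell>y$, so the hypothesis of (C$_j$) fails and only (U$_j$) needs proof. Our assumption on $\ell$ gives $y_i\le\ell\le v_{j-1}$. Lemma 1(c) gives $g_i\ge g_{j-1}$, so
$$w_i\ge\frac{R_i}{y_i}\ge\frac{x_i(y)g_{j-1}(y)}{v_{j-1}}=x_i(y)h_{j-1}(y).$$
Firms $i$ and $j$ win disjoint sets of tasks, and all of these tasks have cap at least $y$ in $H_i$. Therefore
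$$w\le x_i(y)-w_i\le x_i(y)\bigl(1-h_{j-1}(y)\bigr)\le x(y)\bigl(1-h_{j-1}(y)\bigr),$$
which proves (U$_j$).

From now on, assume that no firm is intermediate. By Step 1 and (4), this forces $y_0>\lambda$.

*Step 3: the first successor to price above $\lambda$ faces a safe history.* Let $i<j$ be the largest index with $y_i>\lambda$. All releases between $H$ and $H_i$ have level at most $\lambda$, so $\ell_i\le\lambda$. By (F5),
$$\alpha_i=x_i(y_0)\ge w_0>0.$$
Since $y_i>\ell_i$, we have $x_i(y_i)=\alpha_i$, and (U$_i$) with Lemma 1(b) gives $R_i\le\alpha_iv_i$. By Lemma 2, $H_i$ is $i$-safe.

*Step 4: that successor is firm $j-1$.* Suppose instead that $d:=i+1<j$. Then firm $d$ plays its equilibrium release, and $y_d\le\lambda$. For all $s\le y_d$, the safety of $H_i$ gives
$$x_d(s)h_{d-1}(s)=x_i(s)h_i(s)\le\alpha_i\le\alpha_d.\tag{5}$$
Hence (L$_d$) yields
$$R_d\ge x_d(s)g_d(s)\qquad\text{for all }s\le y_d.\tag{6}$$
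If $y_d>y$, then (6) at $s=y$ makes firm $d$ intermediate. So $y_d\le y$. Also $y_d>0$, because $R_d\ge\alpha_dv_d>0$ by Lemma 2.

Consider the tasks won by firm $d$, the tasks won by firm $j$, and the tasks that are open in $H_i$. These three sets are disjoint, since the first two have caps below $1$ in $H_i$. All three have caps at least $y_d$ in $H_d$. Using (5) at $s=y_d$ and then Lemma 1(b), we obtain
$$
\begin{aligned}
R_d&\le y_d\bigl(x_d(y_d)-\alpha_i-w\bigr)\\
&\le y_d\,x_d(y_d)\bigl(1-h_{d-1}(y_d)\bigr)-y_dw\\
&<x_d(y_d)g_d(y_d).
\end{aligned}
$$
This contradicts (6). Thus $i=j-1$, and Step 3 proves (C$_j$).

Finally, firm $j$'s tasks are not open in $H_{j-1}$, and $x_{j-1}(y)=x(y)$. The safety of $H_{j-1}$ therefore gives
$$w\le x(y)-\alpha_{j-1}\le x(y)\bigl(1-h_{j-1}(y)\bigr).$$
This proves (U$_j$). ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* Write $k=n-1$. If either part fails, there is a sequence of counterexamples to that part with $\delta_\nu\to0$. Pass to the limit as in Section A.2. Let $y$ be the level of the first release and $w$ the weight of $S$. Recall that $\mu_k=1-h_{k-1}$ is continuous.

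For (i), we have $w<\mu_k(y)$, so $y<\pi_{k-1}\le1$. After the release, $\alpha_{k-1}=1-w$ and $\ell_{k-1}\le y$. For all $s\le y$,
$$x_{k-1}(s)h_{k-1}(s)\le h_{k-1}(y)<1-w.$$
By Lemma 3, all later levels exceed $y$. By (F3), the first mover wins all of $S$, a contradiction.

For (ii), we have $w>\mu_k(y)$ and the revenue is at least $\varepsilon$. The empty history has $\ell=0$, so (C$_k$) applies. It shows that $y<1$ and that $H_{k-1}$ is $(k-1)$-safe. Since $x_{k-1}(y)=1$, this gives $h_{k-1}(y)\le\alpha_{k-1}=1-w$. That is, $w\le\mu_k(y)$, a contradiction. ∎

*Proof of Theorem 2.* It suffices to show that, for any sequence as in Section A.2, the equilibrium path has $y_j=\pi_j$, $w_j=\beta_j\sigma_j$ and $R_j=\beta_jv_j$ in the limit.

We show by downward induction on $j$ that
$$\alpha_j>0,\qquad y_j\ge\ell_j,\qquad x_j(y_j)=\alpha_j.\tag{7}$$
This holds for $j=n-1$, where $x_j\equiv1$ and $\ell_j=0$. Given (7), Lemma 2, (U$_j$) and Lemma 1(b) yield
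$$\alpha_jv_j\le R_j\le\alpha_j\,y_j\bigl(1-h_{j-1}(y_j)\bigr)\le\alpha_jv_j.$$
Hence $R_j=\alpha_jv_j>0$ and $y_j=\pi_j$. If $j\ge1$, then (C$_j$) gives $\alpha_{j-1}>0$ and $y_{j-1}>y_j\ge\ell_{j-1}$. So (7) holds for $j-1$.

The levels therefore increase strictly along the path. Consider a firm $j\ge1$. By (F3), it wins every open task of $H_j$ that it offers. By (F5) and (7), any other tasks that it wins have weight zero. Thus $w_j=\alpha_j-\alpha_{j-1}$. Fact (F2) gives $w_j=R_j/\pi_j=\alpha_j\sigma_j$. It follows that $\alpha_{j-1}=(1-\sigma_j)\alpha_j$, and so $\alpha_j=\beta_j$ for all $j$.

For the last firm, $\alpha_0=R_0\le w_0\le x_0(1)=\alpha_0$, and $\sigma_0=1$. ∎

*Proof of Theorem 3.* (i) By Lemma 1(a), $v_j=A_{j+1}/A_j$, so $v_{j-1}/v_j=A_j^2/(A_{j-1}A_{j+1})$. Apply (K2).

(ii) Unrolling (1) gives
$$m_j(v_{j-1}s)=\sum_{i=0}^j(-s)^i\prod_{l=1}^i\frac{v_{j-1}}{v_{j-l}}.$$
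By (i), the product is at most $\tilde q^{\,i(i-1)/2}$ and tends to this value as $j\to\infty$. Dominated convergence gives locally uniform convergence to $\Theta$.

For $j\ge2$, put $s_j:=\pi_{j-1}/v_{j-1}=1/\sigma_{j-1}$. By Lemma 1(d) and part (i), $1\le s_j\le4$. Suppose that $s_j\to s$ along a subsequence. Along it,
$$Q_j(\zeta_jx)=m_j(v_{j-1}s_jx)\to\Theta(sx).$$
By (K3), $\Theta(sx)=\Theta(s^*x)$, and comparing linear terms gives $s=s^*$. Thus $\sigma_j\to1/s^*$.

(iii) By Lemma 1(c), for $1\le j\le n-1$,
$$\frac{\beta_{j-1}v_{j-1}}{\beta_jv_j}=\frac{\rho_jv_{j-1}}{v_j}=\frac{g_{j-1}(\pi_j)}{g_j(\pi_j)}>1.$$
The total revenue therefore lies between $\beta_0$ and $n\beta_0$. By (ii), the last mover's revenue is $\beta_0=\prod_{i=1}^{n-1}(1-\sigma_i)=(1-1/s^*)^{n+o(n)}$. ∎

## Appendix B: Extensions to price grids and a weaker first mover

**Price grids.** The proofs use the set of available prices only through (F4). Theorems 1 and 2 therefore remain true if prices are restricted to any set that meets every subinterval of $[0,1]$ of length $\delta$. If this set is finite, backward induction gives exact pure subgame perfect equilibria, and both theorems apply to all of them.

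**A weaker first mover.** Let prices be unrestricted, and fix $\kappa\ge1$. Suppose that the inequalities of Assumption 2 hold after the first mover's success probabilities are multiplied by $\kappa$. Its model is then worse than the others by a factor of about $\kappa$ on every task.

For users and later firms, a first price of $p/\kappa$ has the same effect as a price of $p$ in the rescaled market. Theorem 1(i) depends only on performance ratios and on the later firms' strategies, so it still applies. Choose $p\le1$ with $r(p)=\pi_{n-1}$, and let the first mover offer a share slightly below $\sigma_{n-1}$ at the price $p/\kappa$. For small $\delta$, it keeps every task that it offers. Since $D$ is non-increasing, $r(p/\kappa)\ge r(p)/\kappa$. The first mover's revenue in every $\delta$-equilibrium is therefore at least $v_{n-1}/\kappa-o(1)$ as $\delta\to0$.
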